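\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\best}{\mathrm{BEST}}
\newcommand{\rr}{\mathrm{RR}}
\newcommand{\head}{\mathrm{OPT}_{\mathrm{head}}}
\newcommand{\tail}{\mathrm{OPT}_{\mathrm{tail}}}
\newcommand{\scout}{\textnormal{\textsc{Scout}}}
\newcommand{\shuffle}{\textnormal{\textsc{Shuffle}}}
\newcommand{\base}{\textnormal{\textsc{Base}}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\inv}{\mathrm{inv}}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

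\title{The Price of a Prediction Portfolio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm with a prediction portfolio receives $k$ predictions and tries to keep up with the best of them on the instance at hand. For non-clairvoyant scheduling with $k$ predicted job orders, the known guarantees need an assumption on the job sizes or carry an additive term that grows with the number of jobs. We ask whether a portfolio lets us beat the ratio $2$ of Round-Robin on \emph{every} instance, and by how much.

We determine the answer, including its leading constant. The optimal randomized competitive ratio against the best of $k$ orders is $2-(2+o(1))\frac{\ln\ln k}{\ln k}$. If one of the orders is known to be optimal, the constant $2$ in the second term becomes $4$, and we find the transition between the two as a function of the prediction error. Deterministic algorithms cannot beat $2$ against the better of two orders. We also settle the price of a portfolio for fractional online load balancing. With $m$ machines and $k$ predicted weight vectors, the best of which has error $\eta$, the optimal ratio is $\Theta(\min\{\log m,\ \log k\cdot\log\eta\})$.
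\end{abstract}

\section{Introduction}\label{sec:intro}

Learned predictions can take an online algorithm past its worst-case lower bound. A basic example is the minimization of total completion time on one machine when job sizes are unknown. Without predictions, Round-Robin is $2$-competitive and nothing is better~\cite{MPT94}. With a correctly predicted order of the jobs, we can follow that order and be optimal~\cite{LM22}.

Dinitz, Im, Lavastida, Moseley and Vassilvitskii~\cite{DILMV22} studied algorithms that hold a \emph{portfolio} of $k$ predictions without knowing which one suits the current instance. As they observe, a large portfolio must have a price, because one that contains every possible prediction says nothing. For scheduling, the optimal ratio against the best of $k$ orders therefore starts at $1$ for $k=1$ and tends to $2$. But the number of jobs is unbounded, so it is not clear that the ratio stays below $2$ for even two orders. Does a finite portfolio always beat Round-Robin? If so, how quickly does its advantage disappear as $k$ grows?

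There is a simple limit on what we can hope for. With $n$ jobs and no predictions, the optimal randomized ratio is $2-\frac4{n+3}$~\cite{MPT94}. The portfolio of all $k=n!$ orders thus has an advantage of only $(4+o(1))\frac{\ln\ln k}{\ln k}$. One might expect much harder portfolios to exist, for instance ones on many more jobs, or ones in which each order covers many instances because job sizes are tied. We show that they do not exist when one order is exactly right. When the best order may be slightly wrong, the advantage drops by a factor of exactly two.

\paragraph{Previous work on portfolios of orders.}
Let $\eta$ be the excess cost of the best order over the optimum $\opt$. The algorithm of~\cite{DILMV22} has expected cost $(1+\eps)\opt+O(\eps^{-5})\eta$, provided that every set of $\Theta(\eps^{-4}(\log\log n+\log k+\log\frac1\eps))$ jobs contributes little to $\opt$. Eli\'a\v{s}, Kaplan, Mansour and Moran~\cite{EKMM24} obtain cost $\opt+\eta+O(n^{5/3}\log^{1/3}k)\,p_{\max}$, where $p_{\max}$ is the largest job size. Benomar, Cosson, Lindermayr and Schl\"oter~\cite{BCLS25} extend this bound to portfolios of scheduling algorithms. These results give ratios near $1$ when the cost is spread over many jobs. None of them gives a ratio below $2$ on all instances, even for $k=2$.

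\subsection{Our Results and Contributions}

We find the price of a portfolio for both of the online problems considered in~\cite{DILMV22}.

\paragraph{Online Load Balancing.}
We start in Section~\ref{sec:load} with the simpler result. For restricted assignment, one predicted vector of machine weights with error $\eta$ gives a fractional ratio of $O(\log\eta)$~\cite{LLMV20}, and a portfolio gives $O(\log k\cdot\log\eta)$~\cite{DILMV22}. The second bound composes two algorithms as black boxes, which leaves hope for $O(\log k+\log\eta)$. We prove that the product is necessary until it reaches the prediction-free bound $\Theta(\log m)$. For example, when $k=\eta=2^{\sqrt{\log m}}$, the portfolio size and the error each cost $O(\sqrt{\log m})$ alone, but together they make the predictions useless up to a constant factor.

\paragraph{Non-Clairvoyant Scheduling.}
Our main result, in Section~\ref{sec:sched}, is that the optimal randomized ratio against the best of $k$ orders is
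\[
2-(2+o(1))\,\frac{\ln\ln k}{\ln k}.
\]
There is no assumption on the number or the sizes of the jobs, and no additive term. We also consider the promise that $\eta\le\zeta\cdot\opt$. For every $\zeta=o(1)$, including $\zeta=0$, the optimal ratio against $\opt$ is then
\[
2-(2+o(1))\,\frac{\ln\min\{1/\zeta,\ \ln^2k\}}{\ln k}.
\]
Our algorithms remain $(2+o(1))$-competitive against $\opt$ when all predictions are bad.

The earlier algorithms test the orders on a random sample, and a union bound over the portfolio needs $\Omega(\log k)$ sampled jobs. This is too many here, since the critical instances have only $\Theta(\log k/\log\log k)$ jobs in total. We must get many bits of information from each completion. To do so, we run Round-Robin in small quanta and keep a few random \emph{scout} jobs slightly ahead. Each order guesses that a job is about as large as the next scout in that order. These guesses are precise enough that a learner can soon name a short list containing many of the jobs that are about to finish. Moving this list to the front of a round saves an amount linear in the quantum, while the other changes to Round-Robin cost much less. The lists become long when many jobs have nearly equal sizes, but we show that staggering the jobs at random then saves enough by itself.

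The two constants have a simple explanation. An order with relative error $\zeta$ locates a job to precision about $\sqrt\zeta$, and precision finer than $1/\ln k$ is too fine to exploit. When the benchmark is the best order, the adversary can afford $\zeta\approx1/\ln k$. This halves the useful information in each completion.

\subsection{Related Work}

Purohit, Svitkina and Kumar~\cite{PSK18} introduced predictions to non-clairvoyant scheduling. Order predictions and their error measure are due to Lindermayr and Megow~\cite{LM22}. Recent work~\cite{BP26,LCL26} studies the best trade-off between consistency and robustness for a single prediction.

We use several known ideas. Exponential job sizes for lower bounds, and mixing Round-Robin with a random order when there are few jobs, come from Motwani, Phillips and Torng~\cite{MPT94}. Randomly shifted geometric grids are standard and also appear in~\cite{DILMV22}. Online learning with lists is studied by Moran, Sharon, Tsubari and Yosebashvili~\cite{MSTY23}. Our learner is a list version of weighted majority~\cite{LW94} with the weight sharing of Herbster and Warmuth~\cite{HW98}. Our load balancing instance is a variant of the halving construction of Azar, Naor and Rom~\cite{ANR95}; the new part is the choice of weights.

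\section{Learning with Lists from \texorpdfstring{$k$}{k} Predictions}\label{sec:list}

In this section we describe the learner used by our scheduling algorithm. In each step, $k$ experts propose sets $T_1,\dots,T_k$, the learner outputs a list $\cL$, and then an element $j$ is revealed. The step is a \emph{hit} if $j\in\cL$ and a \emph{miss} otherwise.

The learner has a parameter $\theta\in(0,1)$ and weights $v_\ell$, initially $1/k$. It outputs
\[
\cL=\Big\{j:\sum_{\ell:\,j\in T_\ell}v_\ell\ge\theta\Big\}.
\]
After a hit it does nothing. After missing $j$, it sets $v_\ell\gets\frac13\big(v_\ell+\frac{v_\ell}{\theta}\mathbf 1[j\in T_\ell]+\frac1k\big)$ for every $\ell$.

\begin{lemma}\label{lem:list}
In every step $|\cL|\le\max_\ell|T_\ell|/\theta$. For every expert $\ell$ and every $R$ consecutive steps, the number of these steps that are misses with $j\in T_\ell$ is at most $(\ln(3k)+R\ln3)/\ln(1/\theta)$.
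\end{lemma}
\begin{proof}
By induction $\sum_\ell v_\ell\le1$, because on a miss each of the three terms in the update sums to at most $1$ over $\ell$. Hence $\theta|\cL|\le\sum_\ell v_\ell|T_\ell|\le\max_\ell|T_\ell|$. We also always have $v_\ell\ge1/(3k)$. Every step multiplies $v_\ell$ by at least $1/3$, and a miss with $j\in T_\ell$ multiplies it by at least $1/(3\theta)$. If there are $g$ such misses, then $\frac1{3k}3^{-R}\theta^{-g}\le1$.
\end{proof}

\section{Online Load Balancing with a Portfolio of Weights}\label{sec:load}

\subsection{Problem Definition and Known Bounds}

Jobs arrive online, each with a size and a set of feasible machines among $m$ machines. The algorithm splits each job among its feasible machines on arrival, and aims to minimize the maximum load. A positive vector $w$ defines an assignment that splits each job in proportion to the weights of its feasible machines. We say that a portfolio $\hat w^1,\dots,\hat w^k$ has \emph{error at most $\eta$} if there are an index $\ell$ and a vector $w^*$ with a near-optimal assignment such that $1/\eta\le\hat w^\ell_i/w^*_i\le\eta$ for all $i$.

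For such portfolios there is an $O(\log k\cdot\log\eta)$-competitive algorithm~\cite[Section~4.2]{DILMV22}. Without predictions there is an $O(\log m)$-competitive algorithm~\cite{ANR95}. We show that the better of the two is optimal. In our instance $w^*$ is exactly optimal, so the precise meaning of ``near-optimal'' does not matter.

\begin{theorem}\label{thm:load}
For all $m,k,\eta\ge2$, every randomized fractional online algorithm has competitive ratio $\Omega(\min\{\log m,\ \log k\cdot\log\eta\})$ on instances with $m$ machines and a portfolio of size $k$ and error at most $\eta$.
\end{theorem}

\subsection{Portfolio Size and Error Multiply}

An error of $\eta$ lets the adversary hide $\log\eta$ rounds of halving. Repeating this would normally compound the error. The idea is that one bit of the portfolio index is enough to reset it.

\begin{proof}[Proof of Theorem~\ref{thm:load}]
We may assume that $m\ge5$. Let $M=\lfloor\log_2(m-1)\rfloor$, $d=\min\{\lfloor\log_2\eta\rfloor,M-1\}$ and $u=\min\{\lfloor\log_2k\rfloor,\lfloor M/(d+1)\rfloor\}$. Then $ud\ge\min\{M/4,\lfloor\log_2k\rfloor\lfloor\log_2\eta\rfloor\}$. We prove a lower bound of $ud/9$.

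\emph{The instance.} Name $2^{u(d+1)}$ of the machines by strings of $u$ blocks. Each block consists of $d$ bits followed by one \emph{flag} bit. One further machine is the only feasible machine for an initial job of size $9$. The unnamed machines receive no other jobs and have weight $1$ in all vectors.

Choose a string $s$ uniformly at random. For $\phi=1,\dots,u$ and $i=0,\dots,d-1$ in turn, release a job $(\phi,i)$. Its feasible set $S_{\phi,i}$ consists of the strings that agree with $s$ on the first $\phi-1$ blocks and on the first $i$ bits of block $\phi$. Its size is $|S_{\phi,i}|$. Given the jobs released so far, $s$ is uniform in $S_{\phi,i}$. So each job adds $1$ to the expected load of machine $s$, and the expected makespan is at least $ud$.

\emph{The weights.} For a string $x$, let $f(x)$ be the first block whose flag differs from that of $s$. Let $e(x)\in\{0,\dots,d\}$ be the length of the common prefix of $x$ and $s$ within that block. If all flags agree, let $f(x)=u+1$ and $e(x)=0$. With $K=2^{d+3}$, define
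\[
w^*_x=K^{-f(x)}2^{-e(x)},\qquad \hat w_x=K^{-f(x)}.
\]
These vectors differ by a factor of at most $2^d\le\eta$. The vector $\hat w$ depends only on the flags of $s$, so a fixed portfolio of $2^u\le k$ vectors always contains it.

It remains to bound the loads under $w^*$. A quarter of the strings in $S_{\phi,i}$ differ from $s$ both in bit $i+1$ and in the flag of block $\phi$. Each of these has weight $K^{-\phi}2^{-i}$. Hence job $(\phi,i)$ puts load at most $4K^{\phi-f(x)}2^{i-e(x)}$ on $x\in S_{\phi,i}$. If $x\in S_{\phi,i}$, then either $\phi=f(x)$ and $i\le e(x)$, or $\phi<f(x)$. Jobs of the first kind put load at most $8$ on $x$ in total. Jobs of the second kind put at most $4\cdot2^d\sum_{a\ge1}K^{-a}\le1$. So $w^*$ has makespan $9$, which is optimal because of the initial job.
\end{proof}

\section{Scheduling with a Portfolio of Orders}\label{sec:sched}

A set $J$ of $n$ jobs is available at time $0$ on one machine that allows preemption. The size $p_j>0$ of job $j$ is fixed in advance, but the algorithm learns it only when $j$ completes. The cost of a schedule is the sum of its completion times. The algorithm is given orders $\sigma_1,\dots,\sigma_k$ of $J$. We write $\cost(\sigma)$ for the cost of running the jobs in order $\sigma$, and set $\best=\min_\ell\cost(\sigma_\ell)$ and $\eta=\best-\opt$.

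Let $\rho(k)$ be the infimum of the $\rho$ for which some randomized algorithm has $\E[\alg]\le\rho\cdot\best$ for all $n$, all job sizes and all portfolios of $k$ orders. Let $\rho(k,\zeta)$ be the same infimum for the guarantee $\E[\alg]\le\rho\cdot\opt$, required only when $\eta\le\zeta\cdot\opt$. Our main results are the following.

\begin{theorem}\label{thm:main}
As $k\to\infty$, we have $\displaystyle\rho(k)=2-(2+o(1))\frac{\ln\ln k}{\ln k}$.
\end{theorem}

\begin{theorem}\label{thm:promise}
Let $\zeta=\zeta(k)\ge0$ tend to $0$ as $k\to\infty$, and let $\Lambda=\min\{1/\zeta,\ln^2k\}$. Then
\[
\rho(k,\zeta)=2-(2+o(1))\frac{\ln\Lambda}{\ln k}.
\qquad\text{In particular,}\quad
\rho(k,0)=2-(4+o(1))\frac{\ln\ln k}{\ln k}.
\]
\end{theorem}

Since a portfolio may repeat an order, $\rho(k)$ is nondecreasing. So Theorem~\ref{thm:main} implies that $\rho(k)<2$ for every $k$. Both upper bounds follow from the next theorem, in which $z$ is the precision at which the algorithm works.

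\begin{theorem}\label{thm:alg}
For every $\eps\in(0,1/10]$ there is a $z_0>0$ with the following property. Suppose that $k\ge2$, $0<z\le z_0$, and $\Delta:=4\ln(1/z)/\ln k\le z$. Then there is a randomized algorithm that on every instance satisfies
\[
\E[\alg]\le\big(2-(1-6\eps)\Delta\big)\opt+\frac{\eps\Delta}{z^2}\,\eta
\qquad\text{and}\qquad
\E[\alg]\le(2+\eps\Delta)\opt.
\]
\end{theorem}

We will use some standard identities. Let $N(t)$ be the number of jobs larger than $t$, let $P=\sum_jp_j=\int_0^\infty N(t)\,dt$, and let $\rr$ be the cost of Round-Robin. Then
\begin{equation}\label{eq:basic}
\opt=\int_0^\infty\frac{N(t)(N(t)+1)}2\,dt,\qquad
\rr=\sum_{i,j\in J}\min\{p_i,p_j\}=\int_0^\infty N(t)^2\,dt=2\opt-P.
\end{equation}
The excess cost of an order is the sum of $|p_i-p_j|$ over its inverted pairs~\cite{LM22}. So if $\inv_\sigma(t)$ counts the pairs with $i$ before $j$ in $\sigma$ and $p_i>t\ge p_j$, then
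\begin{equation}\label{eq:inv}
\cost(\sigma)-\opt=\int_0^\infty\inv_\sigma(t)\,dt.
\end{equation}

\subsection{Algorithm}

At time $0$ the algorithm chooses at random among Round-Robin and two other procedures, \shuffle\ and \scout. The first gains on the last few jobs, and the second gains while many jobs are alive. They use an integer $h$ and a positive multiple $G$ of $4$. We choose these, and the three probabilities, in Section~\ref{sec:combine}. Set
\[
\xi=\frac{\eps^3}{96},\qquad
\gamma=\frac{\xi^3}{G^2},\qquad
\Gamma=\gamma G,\qquad
\theta=\frac1{\xi^3G^2},\qquad
\mu=\frac{\gamma\xi^2\eps^2}{8}.
\]
Note that $\Gamma^2=\gamma\xi^3$ and $\gamma\le\Gamma\le\xi<10^{-4}$. Our choice will ensure that $\theta<1$ and
\begin{equation}\label{eq:h}
\ln(3k)+h\ln3\le(1-\eps)\,h\ln(1/\theta).
\end{equation}

\shuffle\ runs Round-Robin until at most $h$ jobs are alive. It then runs these jobs to completion in a uniformly random order. \scout\ performs Step~1 once and then repeats Steps 2--4 in rounds.

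\paragraph{Step 1. Staggering the Jobs.}
Draw $U$ uniformly from $[0,1)$ and let $t_c=e^{\gamma(c+U)}$ for $c\in\Z$. Independently, make each job a \emph{scout} with probability $\xi$. A scout gets the offset $o_j=G$. Every other job gets an independent uniform offset $o_j\in\{0,\dots,G-1\}$.

In round $r\in\Z$, each alive job $j$ receives one \emph{quantum}, which raises its total processing from $t_{r+o_j}$ to $\min\{p_j,t_{r+o_j+1}\}$.\footnote{The rounds have summable lengths as $r\to-\infty$, and the learner does not change before the first completion, so the schedule is well defined. Given a lower bound on the job sizes, all sufficiently early rounds can be merged into one.} The \emph{cell} of $j$ is the integer $c_j$ with $t_{c_j}<p_j\le t_{c_j+1}$. Thus $j$ finishes in round $r_j=c_j-o_j$. Let $n_r$ be the number of jobs alive at the start of round $r$, and let $F_r$ be the set of jobs that finish in it.

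\paragraph{Step 2. Guessing Which Jobs Will Finish.}
The \emph{guide} $g_\ell(j)$ of a non-scout $j$ is the first scout after $j$ in $\sigma_\ell$, if there is one. At the start of round $r$, order $\ell$ makes the guess
\[
T_{\ell,r}=\{\text{alive non-scouts }j:\ g_\ell(j)\text{ exists and has cell }r+o_j\}.
\]
The algorithm can compute this set, because a scout with cell $r+o_j$ finishes in round $r+o_j-G<r$. We run one copy of the learner of Section~\ref{sec:list}, with parameter $\theta$, across all rounds. Throughout round $r$, expert $\ell$ proposes $T_{\ell,r}$ if $|T_{\ell,r}|\le n_r/G^2$, and the empty set otherwise. By Lemma~\ref{lem:list}, every list in this round has at most $\xi^3n_r$ jobs.

\paragraph{Step 3. Serving the Quanta.}
Draw a fresh uniformly random order $\pi_r$ of $J$, and an independent uniform $x\in\{0,\dots,n_r-1\}$. Serve the first $x$ alive jobs of $\pi_r$, and reveal to the learner each one that finishes. Next serve the remaining jobs that are on the learner's list at this moment. Then serve all other alive jobs. Both of these groups are served in the order $\pi_r$.

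\paragraph{Step 4. Updating the Learner.}
Reveal the rest of $F_r$ to the learner in the order $\pi_r$. In this way the learner sees all of $F_r$ in the order $\pi_r$, whatever the value of $x$. Each job is revealed once, and we call it a hit or a miss accordingly.

\subsection{Analysis of the Two Procedures}

Let $\tau=\min\{t\ge0:N(t)\le h\}$. Write $\opt=\head+\tail$, where the two terms are the parts of the first integral in~\eqref{eq:basic} over $[0,\tau)$ and $[\tau,\infty)$. We use the name of a procedure for its cost.

\begin{lemma}\label{lem:shuffle}
$\E[\shuffle]\le\rr-2\tail+\frac{h+3}2P$.
\end{lemma}
\begin{proof}
When \shuffle\ leaves Round-Robin, the remaining work is $P'=\int_\tau^\infty N(t)\,dt\le P$. From then on Round-Robin would pay $\int_\tau^\infty N(t)^2dt=2\tail-P'$. A random order pays at most $\frac{h+1}2P'$ in expectation.
\end{proof}

To analyze \scout, we compare it with the schedule \base\ that has the same rounds but always serves round $r$ in the order $\pi_r$. Call jobs $i$ and $j$ \emph{close} if $|\ln(p_i/p_j)|\le2\Gamma$. We measure near-ties by
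\[
Q=\sum_jp_j\cdot|\{i\in J: i\text{ is close to }j\}|.
\]
The next lemma says that staggering has only a second-order cost, and that it gains from near-ties.

\begin{lemma}\label{lem:base}
$\E[\base]\le\rr+4\Gamma^2\opt+\Gamma P-10^{-4}\,\Gamma Q$.
\end{lemma}
\begin{proof}
The cost is $P$ plus the sum, over all pairs of jobs, of the amounts by which the two delay each other. Fix a pair with $p_i\le p_j$. Let $B=1$ if $j$ precedes $i$ in $\pi_{r_i}$ and $B=0$ otherwise, and let $y=t_{r_i+o_j+B}$. Job $j$ delays $i$ by $\min\{y,p_j\}$, and $i$ delays $j$ by at most $p_i$. So the pair contributes at most $p_i+y-(y-p_j)^+$.

Write $p_i=t_{c_i}e^{\gamma V}$, so that $V$ is uniform on $(0,1]$. Then $y=p_ie^{\gamma Z}$ with $Z=(o_j-o_i)+(B-V)$. The variables $o_i,o_j,B,V$ are independent and $B$ is a fair bit, so $Z$ is symmetric about $0$. Since $|Z|\le2G$,
\[
\E[y]=p_i\,\E[\cosh(\gamma Z)]\le(1+4\Gamma^2)p_i.
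\]
With probability at least $\frac14\cdot\frac18$ we have $o_j\ge3G/4$ and $o_i\le G/4-1$, and then $y\ge p_ie^{\Gamma/2}$. If $p_j\le p_ie^{\Gamma/4}$, it follows that $\E[(y-p_j)^+]\ge\Gamma p_i/128$. Let $Q'$ be the sum of the smaller size over all unordered pairs whose sizes are within a factor $e^{\Gamma/4}$. Summing over pairs gives
\[
\E[\base]\le\rr+4\Gamma^2\opt-\Gamma Q'/128.
\]

To compare $Q'$ with $Q$, let $b_a=e^{a\Gamma/4}$ for $a\in\Z$, and let $m_a$ be the number of sizes in $[b_a,b_{a+1})$. Close jobs lie in intervals whose indices differ by at most $8$. Hence
\[
Q\le\sum_{|a-a'|\le8}2\min\{b_a,b_{a'}\}\,m_am_{a'}\le34\sum_ab_am_a^2\le34(P+2Q').
\]
So $Q'/128\ge10^{-4}Q-P$.
\end{proof}

Fix a best order $\sigma_\ell$, and write $g(j)=g_\ell(j)$ and $T_r=T_{\ell,r}$. Round $r$ is \emph{crowded} if $|T_r\cup F_r|>n_r/G^2$. A job is \emph{bad} if
\begin{enumerate}
\item[(a)] it is a scout, or
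\item[(b)] it is a non-scout whose guide does not exist or has a different cell, or
\item[(c)] it is a non-scout that finishes in a crowded round.
\end{enumerate}
All other jobs are \emph{good}. A good job belongs to the set that expert $\ell$ proposes when the job is revealed. Let $\cB$ be the set of bad jobs, and let $\cH$ be the set of good jobs that are hits.

Give job $j$ the weight $W_j=t_{r_j}n_{r_j}$, and let $W(S)=\sum_{j\in S}W_j$. Every job alive in round $r$ is larger than $t_r$. So for every outcome of the random choices,
\begin{equation}\label{eq:weight}
n_r\le N(t_r),\qquad W_j\le\sum_{i\in J}\min\{p_i,p_j\},\qquad W(J)\le2\opt.
\end{equation}
We show in turn that hits save time in proportion to their weight, that $\cH\cup\cB$ has large weight, and that $\cB$ has small weight.

\begin{lemma}\label{lem:gain}
$\E[\scout]\le\E[\base]-\frac{\gamma\xi^2}2\big(\E[W(\cH)]-14\xi\opt\big)$.
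\end{lemma}
\begin{proof}
The two schedules start every round at the same time, so we can compare them round by round. Fix $r$, and condition on $U$, the offsets and the earlier rounds. Write $\nu=n_r$ and $M=|F_r|$. Every quantum in this round has length at most $2\gamma t_r$. The quantum of a job that does not finish has length at least $\gamma t_r$.

At most $\xi^3\nu$ jobs are moved forward. They delay the jobs of $F_r$ by at most $2\gamma t_r\xi^3\nu M$ in total.

Suppose now that the round is not crowded, so that $M\le\nu/G^2\le\xi^3\nu$. Let $a_x$ be the probability that the $(x+1)$-st alive job of $\pi_r$ is in $F_r$ and is a hit. Then $a_x\le M/\nu$, and $H=\sum_xa_x$ is the expected number of hits in the round. Given the first $x$ alive jobs, the list is determined and the other $\nu-x$ jobs are in uniformly random order. So the expected number of these jobs that are both listed and in $F_r$ is $(\nu-x)a_x$. At least $\nu-x-2\xi^3\nu$ of them are neither listed nor in $F_r$. Each job of the first kind overtakes each job of the second kind with probability $1/2$. Averaging over $x$, the expected time saved by overtaking is at least
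\[
\frac{\gamma t_r}{\nu}\sum_x(\nu-x)a_x\,\frac{\nu-x-2\xi^3\nu}2
\ \ge\ \gamma t_r\Big(\frac1{2\nu}\sum_xa_x(\nu-x)^2-\xi^3\nu M\Big).
\]
At most $\xi\nu$ values of $x$ have $\nu-x<\xi\nu$, and they contribute at most $\xi M$ to $H$. Therefore $\sum_xa_x(\nu-x)^2\ge\xi^2\nu^2(H-\xi M)$. After subtracting the delay, the expected net saving is at least
\[
\frac{\gamma\xi^2}2\,t_r\nu\,\big(\E|\cH\cap F_r|-7\xi M\big).
\]
This bound also holds in a crowded round, where $\cH\cap F_r$ is empty and we count only the delay. Summing over rounds and using $W(J)\le2\opt$ gives the lemma.
\end{proof}

\begin{lemma}\label{lem:hits}
We always have $W(\cH)+W(\cB)\ge\frac{\eps^2}4\head$.
\end{lemma}
\begin{proof}
Let $S=\cH\cup\cB$ and $A(t)=\{j:t_{r_j}>t\}$. Since $t_{r_j}\ge e^{-\gamma(G+1)}p_j\ge p_j/2$, we have $|A(t)|\ge N(2t)$, which exceeds $h$ when $t<\tau/2$. The jobs of $A(t)$ are the last ones revealed to the learner. Each job outside $S$ is a miss that expert $\ell$ proposed. By Lemma~\ref{lem:list} and~\eqref{eq:h}, for $t<\tau/2$ at most $(1-\eps)|A(t)|$ jobs of $A(t)$ are outside $S$. So $|S\cap A(t)|\ge\eps N(2t)$ for these $t$, and
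\[
W(S)\ge\frac12\sum_{i,j\in S}\min\{t_{r_i},t_{r_j}\}
=\frac12\int_0^\infty|S\cap A(t)|^2\,dt
\ge\frac{\eps^2}4\int_0^\tau N(t)^2\,dt
\ge\frac{\eps^2}4\head.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:bad}
$\displaystyle\E[W(\cB)]\le2\xi\opt+\frac1\gamma\Big(8\sqrt{\opt\cdot\eta}+\frac{2P}\xi\Big)+G^2P+2GQ$.
\end{lemma}
\begin{proof}
We treat the three kinds of bad jobs separately. We use twice that any fixed job is the guide of at most $\sum_{d\ge1}\xi(1-\xi)^d\le1$ jobs in expectation.

\emph{Kind (a).} By the bound on $W_j$ in~\eqref{eq:weight}, the scouts have expected weight at most $2\xi\opt$.

\emph{Kind (b).} Treat a missing guide as having infinite size. Say that $t$ \emph{separates} a non-scout $j$ if exactly one of $p_j$ and $p_{g(j)}$ exceeds $t$. Let $Y(t)$ be the number of jobs that $t$ separates. It does not depend on $U$.

Call the first $n-N(t)$ jobs of $\sigma_\ell$ the \emph{prefix}. Suppose that $d_t$ jobs in the prefix are larger than $t$. Then exactly $d_t$ jobs outside it have size at most $t$, so $d_t^2\le\inv_{\sigma_\ell}(t)$. By~\eqref{eq:inv}, $\int_0^\infty d_t^2\,dt\le\eta$. Call these $2d_t$ jobs \emph{misplaced}. If $t$ separates $j$, then $j$ is misplaced, or $g(j)$ is misplaced, or $j$ lies in the prefix after all scouts of the prefix. Hence
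\[
\E[Y(t)]\le2d_t+2d_t+1/\xi.
\]
A job $j$ of kind (b) is separated by $t_c$ for some $c\in\{c_j,c_j+1\}$. For this $c$ we have $c-G\le r_j\le c$, and so $W_j\le t_cN(e^{-\Gamma}t_c)$ by~\eqref{eq:weight}. For any function $f\ge0$, averaging over $U$ gives $\E\sum_ct_cf(t_c)=\frac1\gamma\int_0^\infty f(t)\,dt$. By Cauchy--Schwarz, the expected weight of kind (b) is thus at most
\[
\frac1\gamma\int_0^\infty N(e^{-\Gamma}t)\Big(4d_t+\frac1\xi\Big)dt
\le\frac1\gamma\Big(4\sqrt{e^\Gamma\,\rr\cdot\eta}+\frac{e^\Gamma P}\xi\Big)
\le\frac1\gamma\Big(8\sqrt{\opt\cdot\eta}+\frac{2P}\xi\Big).
\]

\emph{Kind (c).} Such a job $j$ has $W_j\le G^2p_j\,|T_{r_j}\cup F_{r_j}|$. Condition on $U$ and on the set of scouts, and fix a non-scout $j$ and a job $i\ne j$. The event $i\in F_{r_j}$ requires $c_i-o_i=c_j-o_j$. It has probability at most $1/G$ over the choice of $o_j$. It is possible only if $|c_i-c_j|\le G$, in which case $i$ is close to $j$. Likewise, the event $i\in T_{r_j}$ requires $c_{g(i)}-o_i=c_j-o_j$. It has probability at most $1/G$, and is possible only if $g(i)$ is close to $j$. Now count $j$ itself once, average over the set of scouts, and sum over $j$. The expected weight of kind (c) is at most $G^2(P+2Q/G)$.
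\end{proof}

\begin{corollary}\label{cor:scout}
$\E[\scout]\le\rr+\eps\mu\opt+P-\max\big\{0,\ \mu\head-\sqrt{\opt\cdot\eta}\big\}$.
\end{corollary}
\begin{proof}
Recall that $4\Gamma^2=\frac{\gamma\xi^2}2\cdot8\xi$ and $\eps\mu=\frac{\gamma\xi^2}2\cdot24\xi$. Lemmas~\ref{lem:base} and~\ref{lem:gain}, with $W(\cH)\ge0$, give $\E[\scout]\le\rr+\eps\mu\opt+P$. If we instead bound $W(\cH)$ by Lemmas~\ref{lem:hits} and~\ref{lem:bad}, we get
\begin{align*}
\E[\scout]\le{}&\rr-\mu\head+\frac{\gamma\xi^2}2(8+14+2)\,\xi\,\opt+4\xi^2\sqrt{\opt\cdot\eta}\\
&+\Big(\Gamma+\xi+\frac{\xi^5}2\Big)P+(\xi^2-10^{-4})\,\Gamma Q.
\end{align*}
The coefficient of $Q$ is negative, and those of $P$ and $\sqrt{\opt\cdot\eta}$ are less than $1$.
\end{proof}

\subsection{Combining the Procedures}\label{sec:combine}

Round-Robin costs $P$ less than $2\opt$. We spend this slack on the multiples of $P$ in Lemma~\ref{lem:shuffle} and Corollary~\ref{cor:scout}.

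\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $G$ be the largest multiple of $4$ for which $\mu\ge z/\eps$. For small $z$ we have $G^2=\Theta_\eps(1/z)$, so $\theta<1$ and $\ln(1/\theta)\ge\ln(1/z)-O_\eps(1)$. Let $h=\lceil4(1+2\eps)/\Delta\rceil$, so that $\ln k\le h\ln(1/z)/(1+2\eps)$. Since $1/(1+2\eps)<1-\eps$, condition~\eqref{eq:h} holds once $z_0$ is small enough. Define
\[
\delta=\frac{4(1-\eps)}{h+3},\qquad q=\frac\delta\mu.
\]
Taking $z_0\le\eps$, we have $(1-4\eps)\Delta\le\delta\le\Delta\le z$ and $q\le\eps\delta/z\le\eps$.

Run \shuffle\ with probability $\delta/2$, \scout\ with probability $q$, and Round-Robin otherwise. By Lemma~\ref{lem:shuffle} and Corollary~\ref{cor:scout},
\[
\E[\alg]\le(2\opt-P)-\delta\tail+(1-\eps)P+\eps\delta\opt+qP-\max\big\{0,\ \delta\head-q\sqrt{\opt\cdot\eta}\big\}.
\]
The terms in $P$ sum to at most $0$. Using the first entry of the maximum gives $\E[\alg]\le(2+\eps\Delta)\opt$. Using the second, together with $q\sqrt{\opt\cdot\eta}\le\eps\delta(\opt+\eta/z^2)$, gives
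\[
\E[\alg]\le\big(2-(1-2\eps)\delta\big)\opt+\eps\delta\eta/z^2.
\]
The theorem follows because $(1-2\eps)(1-4\eps)\ge1-6\eps$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:promise}]
Fix $\eps$ and let $k$ be large. For Theorem~\ref{thm:main}, take $z=\ln\ln k/\sqrt{\ln k}$. Then $\Delta=(2-o(1))\ln\ln k/\ln k\le z^2$. Theorem~\ref{thm:alg} gives
\[
\E[\alg]\le(2-(1-6\eps)\Delta)\opt+\eps\eta\le(2-(1-6\eps)\Delta)\best.
\]
For Theorem~\ref{thm:promise}, take $z=\max\{\sqrt\zeta,(\ln\ln k)^2/\ln k\}$. Then $z\to0$ and $\Delta=(2-o(1))\ln\Lambda/\ln k\le z$. If $\eta\le\zeta\opt$, then $\eta/z^2\le\opt$, and so $\E[\alg]\le(2-(1-7\eps)\Delta)\opt$. Since $\eps$ is arbitrary, both bounds follow.
\end{proof}

\subsection{Matching Lower Bounds}

For the lower bounds we use exponential job sizes as in~\cite{MPT94}. We choose the portfolio independently of the sizes, so that it carries no information, and show that it almost always contains a nearly optimal order.

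\begin{lemma}\label{lem:cover}
For all large $n$ and all integers $L\ge2$, there is a portfolio of at most $L^n$ orders with the following property. If the job sizes are independent exponentials with mean $1$, then with probability at least $1-2n^{-4}$,
\[
\eta\le\frac{640(1+\ln L)}{L^2}\,\opt.
\]
If $L\ge n$, then $\eta=0$ always.
\end{lemma}
\begin{proof}
For each map $f:J\to[L]$, include the order that sorts the jobs by $f$ and breaks ties by index. If $L\ge n$, this gives all orders. Otherwise let $b=\lceil n/L\rceil\le2n/L$. Cut the optimal order into at most $L$ consecutive blocks of at most $b$ jobs. The portfolio contains an order $\sigma$ whose inversions all lie within blocks.

By memorylessness, the interval on which $N(t)=i$ has length $X_i/i$, where $X_1,\dots,X_n$ are independent exponentials with mean $1$. For $t$ in this interval, at most one block has jobs on both sides of $t$, so $\inv_\sigma(t)\le b\min\{i,b\}$. By~\eqref{eq:inv},
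\[
\eta\le bX,\qquad\text{where }X=\sum_i\lambda_iX_i\text{ and }\lambda_i=\min\{1,b/i\}.
\]
Let $D=b(1+\ln L)$. Then $\sum_i\lambda_i\le D$ and $\ln n\le D$. We have $\E[e^{X/2}]=\prod_i(1-\lambda_i/2)^{-1}\le e^D$, and so $\Pr[X>10D]\le e^{-4D}\le n^{-4}$. Outside this event, $\eta\le40n^2(1+\ln L)/L^2$.

Finally, $\opt=\sum_i\frac{i+1}2X_i\ge\frac n4\sum_{i>n/2}X_i$. By a Chernoff bound, this is at least $n^2/16$ except with probability $e^{-\Omega(n)}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:promise}]
We start with Theorem~\ref{thm:promise}. Let $L=\lceil\sqrt\Lambda\ln\Lambda\rceil$ and $n=\lfloor\ln k/\ln L\rfloor$. Then $L^n\le k$, and $n=(2-o(1))\ln k/\ln\Lambda$ tends to infinity. Use the portfolio and the random sizes of Lemma~\ref{lem:cover}. If $\Lambda=\ln^2k$, then $L\ge n$ and $\eta=0$. Otherwise $\Lambda=1/\zeta$, and $640(1+\ln L)/L^2=O(\zeta/\ln\Lambda)$. In both cases, for large $k$, the promise $\eta\le\zeta\opt$ fails with probability at most $2n^{-4}$.

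Consider an algorithm with ratio $\rho$ under the promise. We may assume that it never idles, so its cost is at most $nP$ on every instance. By memorylessness, jobs complete at rate $1$ whatever the algorithm does. Hence $\E[\alg]=n(n+1)/2$, while $\E[\opt]=n(n+3)/4$. Applying Cauchy--Schwarz to the event that the promise fails, we get
\[
\frac{n(n+1)}2\le\rho\,\frac{n(n+3)}4+n\sqrt{\E[P^2]\cdot2n^{-4}}=\rho\,\frac{n(n+3)}4+O(1).
\]
Therefore $\rho\ge2-\frac4{n+3}-O(n^{-2})=2-(2+o(1))\ln\Lambda/\ln k$.

For Theorem~\ref{thm:main}, the definitions give $\rho(k,\zeta)\le(1+\zeta)\rho(k)\le\rho(k)+2\zeta$. Take $\zeta=1/\ln k$, for which $\Lambda=\ln k$ and $\zeta=o(\ln\ln k/\ln k)$.
\end{proof}

Finally, we show that Theorem~\ref{thm:main} needs randomization.

\begin{proposition}
For $k\ge2$, no deterministic algorithm has a competitive ratio below $2$ against $\best$.
\end{proposition}
\begin{proof}
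Let the portfolio contain an order and its reverse. Their costs sum to $(n+1)P$, so $\best\le(n+1)P/2$. Run the algorithm until time $1$ without completing any job. Then set each $p_j$ to the processing that $j$ has received plus $n^{-2}$. The algorithm pays at least $n$, while $P\le1+1/n$. The ratio is at least $2n^2/(n+1)^2$, which tends to $2$.
\end{proof}

\section{Conclusion}

We determined the worst-case price of holding $k$ predictions for two online problems. In load balancing, the price of the portfolio multiplies the price of the error. In non-clairvoyant scheduling, a portfolio of any finite size allows a ratio below $2$. To first order, competing with the best of $k$ orders is as hard as scheduling $n$ jobs without predictions, where $k=\sqrt{n!}$. If one of the orders is exact, the same holds with $k=n!$.

Our scheduling bounds are asymptotic in $k$, and we did not try to optimize the $o(1)$ terms. The value of $\rho(2)$ remains open. Our algorithm for Theorem~\ref{thm:promise} is also tuned to $\zeta$, and it would be interesting to know whether a single algorithm is optimal for all error levels at once.

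\end{document}
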